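# Online Semi-Supervised Learning among Outliers: The Optimal Tradeoff between Memory and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data a semi-supervised learner needs when its memory is bounded and its stream contains outliers. The quantized harmonic solution of Valko, Kveton, Huang, and Ting handles outliers by discarding every example that has no neighbor in its graph. Suppose that each class is a $d$-dimensional manifold that $k$ centroids can represent, that a fraction $\alpha\le 1/2$ of the stream comes from the classes, and let $N=k/\alpha$. With one label per class, the full graph is accurate after $\tilde O(N)$ examples, whereas discarding needs $\tilde\Theta(Nk^{1/d})$. We prove that the best learner with $S$ bits, for $k\log N\lesssim S\le N$, needs
$$\tilde\Theta\Big(N\min\big\{k^{1/d},\,(N/S)^{1/(d+1)}\big\}\Big)$$
examples. The lower bound holds for every learner, however it uses its bits. It is attained by adding a buffer of rejected examples to the quantized graph.

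## 1 INTRODUCTION

Graph-based semi-supervised learning (SSL) spreads a few labels along chains of similar unlabeled examples. The standard way to do so is the harmonic solution (HS) of Zhu, Ghahramani, and Lafferty (2003). When the classes are connected and well separated, it needs a single label per class.

Valko, Kveton, Huang, and Ting (2010) made the HS an online algorithm with bounded memory. They replace the data by centroids, which they maintain by incremental $k$-center clustering (Charikar, Chekuri, Feder, & Motwani, 1997), and they bound the resulting error for data on a manifold. One of their face recognition datasets also contains random faces, which would soon use up the centroids. They therefore ignore every example that is disconnected from the current graph (see also Kveton, Valko, Philipose, & Huang, 2010). We call this the *outlier rule*. It is not covered by their analysis, and it has a cost, because it also rejects good examples from the parts of a class that the graph has not yet reached. In this paper we ask how much of this cost any algorithm can avoid.

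Later work on streaming SSL does not answer the question. Calandriello, Lazaric, Valko, and Koutis (2016) sparsify the edges but keep all vertices. Wagner, Guha, Kasiviswanathan, and Mishra (2018) compress a graph whose unlabeled examples are joined only when they are close in time.

The closest lower bounds come from the study of random streams. Tradeoffs between memory and samples are known for detecting collisions (Crouch, McGregor, Valiant, & Woodruff, 2016; Jaeger & Tessaro, 2019), a frequent element (Lovett & Zhang, 2023), and other planted structures (Garg, Hastings, Pabbaraju, & Sharan, 2026). These results show that a stream cannot be told from pure noise. That approach cannot give our bound, because a learner may discover many pieces of a manifold long before it can classify a typical point. Chiplunkar, Kallaugher, Kapralov, and Price (2022) show that growing components from a few seeds is essentially the best way to find short cycles in a random-order stream. In their model every edge appears once, whereas our learner sees every part of the manifold many times.

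Let $n^*(S)$ be the number of unlabeled examples that the best $S$-bit learner needs, given $n_l$ labels per class. We prove that learning is impossible when $S\ll k$, and that for $S\gtrsim k\log N$,

$$n^*(S)=\tilde\Theta\left(N+N\min\left\{\Big(\frac{k}{n_l}\Big)^{1/d},\ \Big(\frac NS\Big)^{1/(d+1)}\right\}\right). \tag{1}$$

The first term of the minimum is the cost of the outlier rule. The second is achieved by holding some rejected examples for a while, in case a neighbor arrives. Such buffers are a known heuristic in stream clustering (Cao, Ester, Qian, & Zhou, 2006), and the exponent $1/(d+1)$ is familiar from models of crystallization (Avrami, 1939; Dehghanpour & Schonmann, 1997). Our main contribution is the proof that no other use of memory does better.

We first define the model and analyze the HS on the full graph. We then present the algorithm, prove the lower bound, and combine the two.

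Throughout, $\mathbf x_t$ is the $t$-th unlabeled example, $y_t\in\{-1,0,1\}$ is its hidden label, and $\hat y_t$ is the prediction. The label $0$ marks an outlier, and all other examples are *inliers*. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which depend only on $d$ and may change between occurrences. Logarithms are natural, and a tilde hides powers of $\log N$. We assume $k\ge C$ and $1\le n_l\le ck$.

## 2 HARMONIC SOLUTION WITH OUTLIERS

Examples are unit vectors in $\mathbb R^b$. Two examples have a positive similarity, such as a Gaussian weight, if their distance is at most $r=1/4$. Otherwise their similarity is zero. For the resulting Laplacian $L$ and any $\gamma_g\ge0$, the regularized HS solves

$$\min_{\ell}\ \ell^{\mathsf T}(L+\gamma_gI)\ell\quad\text{s.t. }\ell_i=y_i\text{ for all labeled }i. \tag{2}$$

We set $\ell=0$ on components without labels, and predict $\operatorname{sgn}(\ell_i)$.

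Let $\rho=r/16$, $0<\alpha\le1/2$, and $N=k/\alpha$. A *problem* consists of two class distributions $\mu_{\pm1}$ and an outlier distribution $\nu$ on the unit sphere, with the following properties.

- **(A1)** Each $\mu_y$ is supported on a smooth, compact, connected $d$-dimensional manifold $\mathcal M_y$. The two manifolds are more than $2r$ apart.
- **(A2)** For $m\ge1$, every closed geodesic ball of radius $m\rho$ in $\mathcal M_y$ has $\mu_y$-mass at least $\min\{1,m^d/k\}$.
- **(A3)** Every Euclidean ball of radius $3r$ centered on the sphere has $\nu$-mass at most $N^{-8}$.

The labeled examples $\mathbf x_l$ are $n_l$ independent draws from each $\mu_y$. The stream is i.i.d. from $(1-\alpha)\nu+\frac\alpha2(\mu_{1}+\mu_{-1})$.

An *$S$-bit learner* has a state $Z_t$ with at most $2^S$ values. Both $Z_t$ and $\hat y_t$ are arbitrary measurable functions of $Z_{t-1}$, $\mathbf x_t$, $t$, the labeled examples, and a random seed. Only the state counts as memory. The recall and the false alarm rate after $n$ examples are

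$$\mathrm{rec}_n=\Pr[\hat y_{n+1}=y_{n+1}\mid y_{n+1}\ne0],\qquad f_n=\Pr[\hat y_{n+1}\ne0\mid y_{n+1}=0].$$

We define $n^*(S)$ as the least $n$ for which some $S$-bit learner has $\mathrm{rec}_n\ge0.9$ and $f_n\le0.1$ on every problem.

By (A2), a subset of $\mathcal M_y$ whose pairwise geodesic distances exceed $2\rho$ has at most $k$ points. Fix a maximal such set $U_y$, and let $U=U_1\cup U_{-1}$. Then $|U|\le N$, and the balls of radius $2\rho$ around $U_y$ cover $\mathcal M_y$. We use three further terms.

- A *hit* at $u\in\mathcal M_y$ is an inlier within geodesic distance $\rho$ of $u$. Each example is a hit at $u$ with probability at least $1/(2N)$.
- A graph *covers* $u$ if it has a vertex within distance $6\rho$ of $u$.
- The stream is *clean* if, among its first $N^3$ examples, no outlier is within $2r$ of a manifold or of another outlier. By (A3), this fails with probability at most $(2kN^3+N^6/2)N^{-8}\le N^{-2}$.

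**Lemma 1.** *Suppose that every vertex of a graph is within $\rho$ of one of the manifolds, and that both classes have labeled vertices, all correctly labeled. If the graph covers $U$, then the HS has sign $y$ at every vertex near $\mathcal M_y$.*

**Proof:** Vertices near different manifolds are more than $r$ apart. For $u\in U_y$, choose a vertex that covers $u$. By (A1), it is near $\mathcal M_y$. If the $2\rho$-balls around $u$ and $u'$ intersect, the two chosen vertices are within $16\rho=r$ of each other. Since $\mathcal M_y$ is connected, all chosen vertices lie in one component. Every other vertex near $\mathcal M_y$ is within $9\rho$ of one of them.

The vertices near $\mathcal M_y$ thus form a component whose labels all equal $y$. On this component, $y\ell_i$ is the probability that a random walk, killed at a rate set by $\gamma_g$, reaches a label. This probability is positive. ∎

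**Proposition 1.** *With probability at least $1-2N^{-2}$, the HS on the full graph of the first $t$ examples labels all of them correctly, for every $t$ with $6N\log N\le t\le N^3$.*

**Proof:** A point of $U$ has no hit in $\lceil6N\log N\rceil$ steps with probability at most $N^{-3}$. On a clean stream the outliers are isolated vertices, and Lemma 1 applies to the rest of the graph. ∎

## 3 ALGORITHM

Under the outlier rule, the graph advances along a manifold by about one hop every $N$ steps. To finish sooner, we let it start growing in many places at once.

### 3.1 BUFFERING

We divide time into periods of $2\lceil N\rceil$ steps. Examples that are rejected in the first $s\le N$ steps of a period are kept in a buffer until the period ends. An example that is close to a buffered one is accepted, even if it is far from all centroids. Figure 1 gives the details.

The initial centroids are the labeled examples. The quantized graph contains each centroid with its multiplicity, and its HS can be computed compactly (Valko et al., 2010, Proposition 1). For $s=0$, we recover their algorithm with the outlier rule and quantization radius $4\rho$.

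```
Inputs:
  an unlabeled example x_t
  centroids C with multiplicities v, and a buffer B

Algorithm:
  if t is the first step of a period
    empty B
  if x_t is within r of a point in C or B              (accept)
    if no centroid is within 4ρ of x_t
      add x_t to C with multiplicity 0
    c ← the centroid nearest to x_t
    v(c) ← v(c) + 1
    solve (2) on the quantized graph
    ŷ_t ← sgn(ℓ_c)
  else                                                 (reject)
    if t is among the first s steps of its period
      add x_t to B
    ŷ_t ← 0

Outputs:
  a prediction ŷ_t, and the updated C, v, B
```

Figure 1: One step of the buffered quantized harmonic solution.

Before using an example, labeled or not, we round its coordinates to multiples of $\rho/\sqrt b$. This moves it by at most $\rho$. The result is described by an integer vector of $\ell_1$-norm $O(b)$, and so by $O(b)$ bits.

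On a clean stream only inliers are accepted. The added centroids are more than $2\rho$ apart before rounding, so there are at most $2k$ of them. The learner stops if it exceeds this number. Up to time $N^3$, it therefore uses $O((k+s)b+k\log N)$ bits.

### 3.2 NUCLEATION AND GROWTH

**Proposition 2.** *Let*
$$m=\left\lceil\min\left\{\Big(\frac{3k\log N}{n_l}\Big)^{1/d},\ \Big(\frac{N\log N}{s}\Big)^{1/(d+1)}\right\}\right\rceil,$$
*where the second term is infinite if $s=0$. With probability at least $1-3N^{-2}$, the algorithm predicts $\hat y_t=y_t$ for every $t$ with $CN(m+\log N)\le t\le N^3$.*

**Proof:** We analyze the algorithm without the limit on the number of centroids, which has no effect on a clean stream. Centroids are never removed, and an accepted hit at a point makes that point covered. Fix $u\in U_y$, and let $A$ be the geodesic ball of radius $m\rho$ around $u$.

*Nucleation.* We claim that some point of $A$ is covered within $O(N(m+\log N))$ steps, except with probability $N^{-3}$. If $m^d\ge k$ or $m^d\ge3k\log N/n_l$, then by (A2) the ball contains a labeled example with the required probability.

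Otherwise $sm^{d+1}\ge N\log N$ and $\mu_y(A)\ge m^d/k$. In each period, one of the first $s$ examples is an inlier in $A$ with probability at least $1-e^{-sm^d/(2N)}$. Let $v$ be the first such inlier. It is either accepted or buffered. With probability at least $1-e^{-1/2}>1/3$, the second half of the period contains a hit at $v$, and then $v$ is covered in both cases.

These events are independent across periods, and each has probability at least $\frac1{12}\min\{1,sm^d/N\}$. Hence $\lceil36(m+\log N)\rceil$ periods all fail with probability at most $N^{-3}$.

*Growth.* Once $v\in A$ is covered, divide a shortest path from $v$ to $u$ into $m$ pieces of length at most $\rho$. If one end of a piece is covered, a hit at its other end is within $9\rho$ of a centroid and is accepted. So $u$ is covered after $m$ successive hits. In $\lceil48N(m+\log N)\rceil$ steps, a Chernoff bound gives these hits except with probability $N^{-3}$.

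By a union bound, with probability at least $1-3N^{-2}$ the stream is clean and $U$ is covered in time. From then on, every inlier is within $9\rho$ of a centroid and is accepted, and every outlier is rejected. Lemma 1 completes the proof. ∎

## 4 THEORETICAL ANALYSIS

We prove the lower bound on a random problem in which an inlier, seen alone, is distributed exactly like an outlier. The construction is a finite-range version of a Gaussian random manifold (Lahiri, Gao, & Ganguli, 2016).

Let $h=\lfloor ck^{1/d}\rfloor\ge2$, and give the torus $\mathbb T=(\mathbb R/h\mathbb Z)^d$ the $\ell_\infty$ distance. Let $\psi(u)=\exp(-1/(1-4u^2))$ for $|u|<1/2$, and $\psi(u)=0$ otherwise. For $z$ in the lattice $(\frac14\mathbb Z/h\mathbb Z)^d$, put $\phi_z(\theta)=\prod_i\psi(\theta_i-z_i)$.

A *site* is a pair $a=(y,\theta)\in\{\pm1\}\times\mathbb T$. Draw independent vectors $g_{y,z}\sim\mathcal N(0,I/b)$, and define

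$$X(a)=\frac{\sum_z\phi_z(\theta)g_{y,z}}{\big\|\sum_z\phi_z(\theta)g_{y,z}\big\|}.$$

An example of class $y$ is $X(y,\theta)$ for a uniform $\theta$. The distribution $\nu$ is uniform on the sphere.

Two sites are *linked* if they have the same class and their distance is less than $1$. Each $X(a)$ has law $\nu$, and unlinked sites use disjoint sets of Gaussian vectors. An unlabeled example is an inlier linked to a given site with probability
$$q=\tfrac\alpha2(2/h)^d=\Theta(1/N).$$

**Lemma 2.** *Let $b\ge C\log N$. With probability at least $1-1/N$, properties (A1)–(A3) hold and $\|X(a)-X(a')\|>2r$ for all unlinked $a,a'$.*

**Proof:** By Bernstein's inequality and a union bound, with probability at least $1-1/N$ the Gram matrix of the $O(k)$ vectors $g_{y,z}$ is entrywise within $4^{-d}/10$ of the identity. Let $\Gamma$ have these vectors as columns. If $u$ and $v$ have at most $2\cdot4^d$ nonzero entries each, then

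$$|\langle\Gamma u,\Gamma v\rangle-\langle u,v\rangle|\le\tfrac15\|u\|\|v\|. \tag{3}$$

The vector $\phi(\theta)$ has at most $4^d$ nonzero entries. So unlinked sites satisfy $\langle X(a),X(a')\rangle\le1/4$, which gives the separation.

By (3), $X(y,\theta)=X(y,\theta')$ implies that $\phi(\theta)$ and $\phi(\theta')$ are proportional. Likewise, $\partial_vX=0$ implies that $\partial_v\phi$ is proportional to $\phi$. For every $\theta$ and $i$, there is a $z$ such that $\phi_z(\theta)$ and $\phi_{z+e_i/4}(\theta)$ are both positive. Their ratio depends only on $\theta_i$, and it has a positive derivative because $(\log\psi)''<0$. Therefore $\theta=\theta'$ in the first case and $v=0$ in the second. Thus $X(y,\cdot)$ is a smooth embedding, and (A1) holds.

The norm of $\phi$ is bounded below and its derivatives are bounded above, so (3) also shows that $X(y,\cdot)$ is $K$-Lipschitz for some $K=K(d)$. A geodesic ball of radius $m\rho$ then has mass at least $\min\{1,(2m\rho/(Kh))^d\}$. This gives (A2) by the choice of $h$. Finally, a ball in (A3) lies in a cap of the form $\langle\mathbf x,\mathbf x_0\rangle\ge1/2$, whose mass is at most $e^{-b/8}$. ∎

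In the rest of this section, $\mathrm{rec}_n$ and $f_n$ are averaged over $X$. Our bounds are linear in them, so we may fix the learner's seed. We condition $\mathbf x_{n+1}$ on being an inlier, call it the *query*, and write $a_*=(y_*,\theta_*)$ for its site. Sites are almost surely distinct, so we identify each inlier with its site. For $n\le N^3$, set

$$p=n/N+\log N,\qquad J=\lceil e^2nq+\log N\rceil=O(p),\qquad D=\lceil4\log_2N\rceil.$$

Divide time into *epochs* of length $\Delta=2^{j_0}$, where $1/4<\Delta q\le1/2$. The last epoch is cut off at $n$.

A *chain* is a sequence of unlabeled inliers, in order of arrival, in which consecutive members are linked. The *cone* is the set of inliers up to time $n$ that start a chain ending at the query. Tracing dependence backward in this way is in the spirit of information percolation (Lubetzky & Sly, 2016). Let $\pi_n$ be the probability that at least one of the following events occurs.

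- **(E1)** A labeled example is linked to the query or to a member of the cone.
- **(E2)** Some chain consists of $J$ inliers followed by the query.
- **(E3)** Some epoch contains a chain of $D+1$ inliers.

Let $\mathcal E$ be the cone if none of these occurs, and the empty set otherwise. In both cases,

$$\text{every labeled or earlier inlier that is linked to a member of }\mathcal E\text{ belongs to }\mathcal E. \tag{4}$$

In particular, no labeled example is linked to a member of $\mathcal E$.

To *erase* an inlier is to replace it in the stream by a fresh draw from $\nu$. Let $P$ describe the real run of the learner, and let $Q$ describe the run in which all of $\mathcal E$ is erased. Let $\delta_n$ be the total variation distance between the laws of $(Z_n,\mathbf x_l,X(a_*),y_*)$ under $P$ and $Q$.

The next proposition splits the recall into three terms. They account for guessing, for growth from the labels, and for every other use of memory.

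**Proposition 3.** *Every learner satisfies*
$$\mathrm{rec}_n\le\tfrac12f_n+\pi_n+2\delta_n.$$

**Proof:** Write $\hat y(\mathbf x)$ for the prediction on $\mathbf x$ at time $n+1$, which is determined by $Z_n$ and $\mathbf x_l$. Let $\mathbf x'\sim\nu$ be independent of everything else.

Condition on all sites and arrival times, and suppose that none of (E1)–(E3) occurs. Under $Q$, the learner has seen no example linked to the query. So $X(a_*)$ has law $\nu$ and is independent of $(Z_n,\mathbf x_l)$. Therefore

$$\begin{aligned}\mathrm{rec}_n&\le Q[\hat y(X(a_*))=y_*]+\delta_n\\&\le Q[\hat y(\mathbf x')=y_*]+\pi_n+\delta_n\\&\le P[\hat y(\mathbf x')=y_*]+\pi_n+2\delta_n.\end{aligned}$$

Under $P$, the label $y_*$ is a fair sign independent of $\hat y(\mathbf x')$. The last probability is thus $f_n/2$. ∎

### 4.1 BOUNDING $\pi_n$

**Proposition 4.** *For $n\le N^3$, we have $\pi_n\le Cn_lp^d/k$. If $b\ge C\log N$, the algorithm of Valko et al. (2010) with the outlier rule has $\mathrm{rec}_n\le\pi_n+2/N$, for any number of centroids.*

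**Proof:** Union bounds give
$$\Pr[\mathrm{E2}]\le\binom nJq^J\le(enq/J)^J\le\frac1N,\qquad\Pr[\mathrm{E3}]\le n(\Delta q)^D\le\frac1N.$$
If (E1) occurs without (E2), then a labeled site of class $y_*$ is within distance $J$ of $\theta_*$. This has probability at most $n_l(2J/h)^d$, which proves the first claim.

Under the outlier rule, an accepted example is within $r$ of a labeled or previously accepted one. Suppose that the conclusion of Lemma 2 holds and the stream is clean. By induction, every accepted example is then an inlier that ends a chain whose first member is linked to a labeled example. So the query is accepted only if (E1) occurs. ∎

### 4.2 BOUNDING $\delta_n$

The cone has at most about $p^{d+1}$ members. The earliest one is independent of the past, and it looks like any other outlier until a linked example arrives, about $N$ steps later. By then the learner retains only about $S/N$ bits of information on it, so we can erase it almost unnoticed. After that, the same is true of the second member.

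Adding up these errors in total variation would give $p^{d+1}\sqrt{S/N}$, and only half of the right exponent in (1). We need to add squared distances instead, although the waiting times overlap and later members of the cone depend on earlier ones.

We use the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric, that $H^2$ is jointly convex and at most half of the Kullback–Leibler divergence, and that total variation is at most $\sqrt2H$.

The next two lemmas are known, and we include short proofs. The first is a form of Jayram's (2009) chain rule (see also Foster, Han, Qian, & Rakhlin, 2024). The second is a standard averaging argument, versions of which are used by Shamir (2014) and by Jaeger and Tessaro (2019).

**Lemma 3.** *Let $P$ and $Q$ be the laws of two finite Markov chains with the same initial state and with kernels $P_t$ and $Q_t$. Then*
$$H^2(P,Q)\le13\,\mathbb E_Q\sum_tH^2\big(P_t(\cdot\mid Z_{t-1}),Q_t(\cdot\mid Z_{t-1})\big).$$

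**Proof:** Let $\eta_t$ be the $t$-th summand and $\eta=\mathbb E_Q\sum_t\eta_t$. Under $Q$, put
$$u_t=\sqrt{P_t(Z_t\mid Z_{t-1})/Q_t(Z_t\mid Z_{t-1})}-1.$$
Given the past, $u_t$ has mean $-\eta_t$ and second moment at most $2\eta_t$. So the martingale sum $A=\sum_t(u_t+\eta_t)$ has $\mathbb EA^2\le2\eta$. We claim that
$$\prod_t(1+u_t)\ge1+\sum_tu_t-A^2-5\sum_tu_t^2.$$
If all $u_t\ge-1/2$, this follows from $\log(1+u)\ge u-u^2$. Otherwise the right side is at most $1+A-A^2-5/4\le0$. Taking expectations gives $1-H^2(P,Q)\ge1-13\eta$. ∎

**Lemma 4.** *Let $Z$ be a randomized function of $F$ inputs, with at most $2^S$ values. Let $K'$ be its law when the inputs are i.i.d. from $\nu$. Let $K_v$ be its law when $v_1,\dots,v_m$ are placed in uniformly random distinct positions and the other inputs are i.i.d. from $\nu$. Then*
$$\mathbb E_{v\sim\nu^m}H^2(K_v,K')\le Sm/F.$$

**Proof:** List $F$ i.i.d. inputs in a uniformly random order as $Y_1,\dots,Y_F$. Then $K_v$ is the law of $Z$ given $Y_{\le m}=v$. The mutual informations
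$$I(Z;Y_i\mid Y_{<i})=I(Z,Y_{<i};Y_i)$$
are nondecreasing in $i$ by exchangeability, and their sum is at most $S$. So the expected divergence of $K_v$ from $K'$, which equals $I(Z;Y_{\le m})$, is at most $Sm/F$. ∎

To apply Lemma 4, we need randomness in the arrival times that does not affect the cone. Call $\{i2^j+1,\dots,(i+1)2^j\}$ a dyadic interval of *level* $j$. The *window* $B(a)$ of an inlier $a$ is the largest dyadic interval of level at most $j_0$ that contains the arrival time of $a$ and that of no other inlier linked to $a$. Here and below, only times up to $n$ are considered.

Let $\omega$ consist of the labeled sites, the site $a_*$, and the set of all pairs $(a,B(a))$. It does not include the exact arrival times.

**Lemma 5.** *The order of arrival of any two linked inliers is determined by $\omega$. Given $(\omega,X)$, the arrival times are uniform over all assignments of distinct times that put every inlier in its window.*

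**Proof:** If $a$ and $a'$ are linked, neither window contains the other. Being dyadic, the windows are disjoint, which proves the first claim.

Now move the inliers within their windows. By disjointness, $B(a)$ still contains no other inlier linked to $a$. If its level is below $j_0$, its parent interval originally contained a linked inlier $a'$. The window $B(a')$ meets the parent and does not contain it, so it lies inside the parent. Hence the parent still contains $a'$, and no window has changed.

The assignments in the statement are therefore exactly those that produce $\omega$. They are equally likely because the sequence of sites and outlier positions is exchangeable and independent of $X$. ∎

**Proposition 5.** *For $n\le N^3$, every $S$-bit learner satisfies*
$$\delta_n^2\le C\,\frac{S\,p^{d+1}\log^3N}{N}.$$

**Proof:** The *depth* of $a\in\mathcal E$ is the length of the longest chain that ends at $a$ and lies in the epoch of $a$. Its *stage* is the pair (depth, level of $B(a)$). We number the stages $1,\dots,M$ in lexicographic order, where $M=D(j_0+1)$. By Lemma 5, the set $\mathcal E$ and all stages are determined by $\omega$. By (4), for $a\in\mathcal E$,

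$$\text{every earlier inlier linked to }a\text{ is in }\mathcal E\text{ and has an earlier epoch or a lower stage.} \tag{5}$$

*Step 1: epochs.* Condition on $(\omega,X)$. By Lemma 5, arrival times in different epochs are independent. So the states at the ends of the epochs form a Markov chain under both $P$ and $Q$.

Let $P_e^i$ be the kernel of epoch $e$ when its members of $\mathcal E$ of stage at most $i$ are erased. The run $P$ uses $P_e^0$, and the run $Q$ uses $P_e^M$. The variables that define $\delta_n$ are functions of $(\omega,X,Z_n)$. Lemma 3, the triangle inequality, and the Cauchy–Schwarz inequality thus give

$$\delta_n^2\le26\sum_e\mathbb E\,H^2(P_e^0,P_e^M)\le26M\sum_e\sum_{i=1}^M\mathbb E\,H^2(P_e^{i-1},P_e^i). \tag{6}$$

The kernels are evaluated at the state in which the run $Q$ enters epoch $e$.

*Step 2: windows.* Fix $e$ and $i$, and let $j$ be the level of stage $i$. Partition the epoch into dyadic intervals $B$ of level $j$. Let $A_B$ be the set of members of $\mathcal E$ with stage $i$ and window $B$.

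Condition also on the arrival times $\tau$ of all inliers of the epoch that are in none of the sets $A_B$. By convexity, this can only increase the expected squared distance. Let $F_B$ be the number of times in $B$ that $\tau$ leaves free. By Lemma 5, the members of $A_B$ occupy uniformly random distinct free times, independently for different $B$. The remaining free times hold outliers.

So the states at the ends of the intervals again form Markov chains, and Lemma 3 gives

$$\mathbb E\,H^2(P_e^{i-1},P_e^i)\le13\sum_B\mathbb E\,H^2(K_B,K_B'). \tag{7}$$

Here $K_B$ and $K_B'$ are the kernels of $B$ with $A_B$ present and erased, respectively. They are evaluated at the state $Z$ in which a hybrid run enters $B$. That run erases all of $\mathcal E$ in earlier epochs, and all stages up to $i$ in epoch $e$.

*Step 3: one window.* Fix $(\omega,\tau)$, and now let $X$ be random. Put $v=(X(a))_{a\in A_B}$. Let $\xi$ consist of $Z$, the labeled examples, and the values of the other unerased inliers in $B$.

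A member of $A_B$ is linked to no labeled example, by (4). It is linked to no other inlier in $B$, by the definition of a window. It is linked to no unerased inlier before $B$, by (5). So the members of $A_B$ use disjoint sets of Gaussian vectors, and $\xi$ depends on none of these vectors. Hence $v$ is i.i.d. from $\nu$ and independent of $\xi$.

The kernel $K_B$ depends on $(X,Z)$ only through $(\xi,v)$, and $K_B'$ only through $\xi$. Given $\xi$, they are the laws $K_v$ and $K'$ of Lemma 4, where the inputs are the examples at the free times. If $o(B)$ is the number of outliers in $B$ in the real stream, then $F_B=|A_B|+o(B)$. So, for nonempty $A_B$,

$$\mathbb E\big[H^2(K_B,K_B')\mid\omega,\tau\big]\le\frac{S|A_B|}{F_B}\le\sum_{a\in A_B}\frac S{1+o(B)}.$$

For empty $A_B$ the two kernels coincide. Each member of $\mathcal E$ occurs for exactly one triple $(e,i,B)$, and sites and arrival times have the same law in all runs. With (6) and (7), we obtain

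$$\delta_n^2\le338\,MS\;\mathbb E\sum_{a\in\mathcal E}\frac1{1+o(B(a))}. \tag{8}$$

*Step 4: counting.* Every member of $\mathcal E$ has class $y_*$ and is within distance $J$ of $\theta_*$. The example at time $t$ is such an inlier with probability at most $qJ^d$. Condition on its site and on $a_*$, and let $B$ be the level-$j$ interval that contains $t$.

If $j<j_0$, then $B$ can be the window only if its sibling interval contains a linked inlier. This event has probability at most $2^jq$ and is independent of $o(B)$. If $j=j_0$, we use $1\le4\cdot2^jq$ instead.

Let $|B|$ count the times of $B$ up to $n$. Since $o(B)$ is binomial with parameters $|B|-1$ and $1-\alpha\ge1/2$, we have $\mathbb E[1/(1+o(B))]\le2/|B|$. At most $n/2^j+1$ intervals of level $j$ meet $\{1,\dots,n\}$. Summing over $t$ and $j$, the expectation in (8) is at most

$$qJ^d\sum_{j=0}^{j_0}4\cdot2^jq\cdot2\Big(\frac n{2^j}+1\Big)\le qJ^d(j_0+1)(8nq+4)\le\frac{Cp^{d+1}\log N}N.$$

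The claim follows because $M=O(\log^2N)$. ∎

### 4.3 BOUNDING THE RECALL FOR SMALL $n$ OR $S$

Two boundary cases have simpler proofs.

**Proposition 6.** *For every $n$, every $S$-bit learner satisfies*
$$\mathrm{rec}_n\le\tfrac12f_n+n_l(2/h)^d+\min\Big\{nq,\sqrt{S/h^d}\Big\}.$$

**Proof:** As in Proposition 3, it suffices to bound the effect of replacing $X(a_*)$ by a fresh draw from $\nu$. The query is linked to a labeled example with probability at most $n_l(2/h)^d$, and to an unlabeled one with probability at most $nq$. If neither happens, the replacement has no effect. This gives the first bound.

For the second, condition on the labeled sites, on $\mathbf x_l$, and on $\theta_*$ modulo $\mathbb Z^d$. Then $a_*$ is uniform on $2h^d$ pairwise unlinked sites and is independent of $(Z_n,X)$. Let $A$ contain those of these sites that are linked to no labeled example. The vectors $X(a)$ for $a\in A$ are i.i.d. from $\nu$, so $\sum_{a\in A}I(Z_n;X(a))\le S$. By the Pinsker and Cauchy–Schwarz inequalities, the replacement on the event $a_*\in A$ costs at most $\sqrt{S/h^d}$. ∎

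### 4.4 DISCUSSION

We can now state (1) with its logarithmic factors.

**Proposition 7.** *Let $b=\lceil C\log N\rceil$. If $S\le ck$, then $n^*(S)=\infty$. If $S\ge Ck\log N$, then*

$$\frac{n^*(S)}N\ge\max\left\{c,\ \ c\min\left\{\Big(\frac k{n_l}\Big)^{\frac1d},\Big(\frac N{S\log^3N}\Big)^{\frac1{d+1}}\right\}-\log N\right\},$$

$$\frac{n^*(S)}N\le C\log N+C\min\left\{\Big(\frac{k\log N}{n_l}\Big)^{\frac1d},\Big(\frac{N\log^2N}S\Big)^{\frac1{d+1}}\right\}.$$

*The lower bounds also hold for every larger $b$, and with no restriction on false alarms.*

**Proof:** By Lemma 2, a learner with recall $0.9$ on every problem has recall at least $0.8$ on the random problem. Since $f_n\le1$, Proposition 6 excludes this when $S\le ck$ or $n\le cN$. For $n\le N^3$, Propositions 3–5 give

$$\mathrm{rec}_n\le\frac{f_n}2+C\,\frac{n_lp^d}k+C\sqrt{\frac{Sp^{d+1}\log^3N}N}. \tag{9}$$

This is below $0.8$ when $p$ is at most $c$ times the minimum in the lower bound, and such $p$ correspond to $n\le N^2$.

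For the upper bound, apply Proposition 2 with $s=\lfloor\min\{N,cS/\log N\}\rfloor$. The learner fits in $S$ bits. Its recall is at least $1-3/(\alpha N^2)\ge1-3/N$, and its false alarm rate is at most $6/N^2$. ∎

For one label per class, and up to logarithmic factors, there are four regimes.

| Memory | Examples needed | Attained by |
|---|---|---|
| $S\ll k$ | no number suffices | |
| $k\lesssim S\lesssim N/k^{1+1/d}$ | $Nk^{1/d}$ | the outlier rule |
| $\max\{k,N/k^{1+1/d}\}\lesssim S\lesssim N$ | $N(N/S)^{1/(d+1)}$ | Figure 1 |
| $S\gtrsim N$ | $N$ | the full graph, or Figure 1 |

The second regime exists when $\alpha\lesssim k^{-1-1/d}$. For inliers this rare, the algorithm of Valko et al. (2010) is optimal up to logarithmic factors. For more frequent inliers it can be improved without raising the order of its memory. At $\alpha=1/2$, a buffer of $k$ examples reduces the learning time from $\Omega(k^{1+1/d})$ to $O(k\log k)$.

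The result also limits every possible replacement for $k$-center quantization. For $\gamma_g=0$, the unquantized online HS equals the true label on inliers after $6N\log N$ steps, with high probability. A prediction that does not have the right sign has squared error at least $1$. So the quantization error studied by Valko et al., measured on inliers, stays above a constant until the time given by our lower bound.

Finally, bounded memory can remove the benefit of unlabeled data. Suppose that $S\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and that the stream has $\lceil6N\log N\rceil$ examples. The full graph needs one label per class. By (9), every $S$-bit learner needs $\tilde\Omega(k)$ labels, which is essentially one for each centroid.

## 5 CONCLUSION

We have determined, up to logarithmic factors, the number of examples needed for online SSL on manifolds among diffuse outliers, as a function of memory, labels, and dimension. A quantized graph can grow from its labels, and it can start new pieces from a buffer of rejected examples. Our lower bound shows that no learner does substantially better than these two mechanisms together.

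Two extensions remain open. The first is to outliers that form manifolds of their own. Our lower bound applies to that larger class of problems, but our algorithm does not. The second is to learners that may read the stream more than once.
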